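# How Small Can the Sources in a Large Pool Be? Convex Sets, Unknown Shifts, and an Orientation Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier must often be learned from many small databases that sample one population, each in its own unknown encoding. Ben-David, Gehrke and Schuller showed that for noise-free rectangles under unknown shifts, the encodings cost only a bounded number of entries per database. They asked how far this extends. Their general bounds require the re-encodings of each hypothesis to have finite VC-dimension, which fails already for the translates of a convex body in $\mathbb R^3$.

For the class of *all* closed convex sets in $\mathbb R^d$ under unknown shifts, we determine the database size at which excess error $\epsilon$ is attainable for every distribution as the number of databases tends to infinity. Up to powers of $\log(1/\epsilon)$, it is $d/\epsilon$ for noise-free labels, $d/\epsilon^{4/3}$ for arbitrary labels, and $d/\epsilon^2$ if the database to be classified has no labels. The lower bounds hold already for rectangles. For polytopes, polynomially many databases suffice.

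For an arbitrary class, and any group whose orbits on tuples can be told apart measurably, we introduce a dimension based on conditional entropy. Among encoding-independent learners, it determines the required database size up to factors depending only on $\epsilon$. We also identify exactly which affine Lie groups with finitely many components allow all convex sets to be learned from databases of bounded size.

## 1. INTRODUCTION

Much of the data that bears on a prediction task sits in small collections, no two of which record it in the same way. Suppose that thousands of clinics measure the same $d$ quantities, on instruments with unknown offsets, and that each clinic has seen few patients. No clinic can learn a complicated diagnostic rule alone. Together they have plenty of records, but the records cannot simply be merged. How many patients must each clinic have seen before the pool is of use to it?

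Ben-David, Gehrke and Schuller [4] introduced a model for this situation. Their strongest result concerns noise-free rectangles under shifts. The side lengths can be learned as if the databases had been merged after losing a fixed number of entries each, which they call an orientation constant. Their stated objective was to find out whether anything similar holds for noisy labels, other hypothesis classes and other transformations.

Their general bounds ask for at least order $V/\epsilon^2$ entries per database, where $V$ is the largest VC-dimension of the set of re-encodings of one hypothesis. This parameter becomes infinite soon after one leaves rectangles: the translates of a single convex body in $\mathbb R^3$ can shatter arbitrarily large sets [15]. These bounds also leave one feature of the model unused. An encoding moves the *data points* along with the hypothesis. We show that this feature changes both what can be learned and how many entries it takes.

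### 1.1 Our Model

We use the model of [4]. Let $\mathcal X$ be a standard Borel space, $\mathcal F$ a group of Borel bijections of $\mathcal X$, and $\mathbb H$ a class of Borel classifiers closed under $\mathcal F$. Write $[h]=\{h\circ f:f\in\mathcal F\}$. An unknown distribution $P$ on $\mathcal X\times\{0,1\}$ generates examples $(x,b)$, and $Er^P(h)=P(h(x)\ne b)$.

There are databases $D_0,\dots,D_n$ with unknown encodings $f_0,\dots,f_n\in\mathcal F$. Database $D_i$ holds $m$ independent examples $(f_i(x),b)$. The learner sees all the databases and a fresh query point $f_0(x)$, and predicts its label. Note that $D_0$ is as small as the other databases. The *limiting error* of the learner is
$$\limsup_{n\to\infty}\ \sup_{f_0,\dots,f_n}\ \Pr[\text{the prediction is wrong}].$$

Borrowing the term from [4], we define three *orientation constants*. Each is the least $m\ge1$ for which a single learner has limiting error at most $\inf_{h\in\mathbb H}Er^P(h)+\epsilon$:

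- for $c_{\rm det}(\epsilon)$, on every $P$ labeled without noise by a member of $\mathbb H$;
- for $c_{\rm agn}(\epsilon)$, on every $P$;
- for $c_{\rm unl}(\epsilon)$, on every $P$, with the labels of $D_0$ hidden.

A learner is *invariant* if its prediction is unaffected by re-encoding any database, the query being re-encoded along with $D_0$. Throughout, $0<\epsilon\le10^{-3}$, and all implied constants are absolute.

### 1.2 Results

Call the orbit of a tuple of points under $\mathcal F$ its *shape*. All our upper bounds on orientation constants are attained by one meta-algorithm, which does not know $\mathbb H$ and estimates no encoding.

> Turn each of $D_1,\dots,D_n$ into a single training example. Its features are the shape of the $m$ points and the first $m-1$ labels, and its class is the last label. Train a universally consistent classifier on these $n$ examples. To label a query, put it in place of the last point of $D_0$ and apply the classifier.

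If $D_0$ is unlabeled, the labels are left out of the features. One label per database is then enough.

Our main result (Theorem 2.1) is the following table, for shifts of $\mathbb R^d$.

| | Lower bound, already for rectangles | Upper bound, for all closed convex sets |
|---|---|---|
| $c_{\rm det}$ | $\Omega(d/\epsilon)$ | $O(d\,\epsilon^{-1}\log^2(1/\epsilon))$ |
| $c_{\rm agn}$ | $\Omega(d/\epsilon^{4/3})$ | $O(d\,\epsilon^{-4/3}\log^{4/3}(1/\epsilon))$ |
| $c_{\rm unl}$ | $\Omega(d/\epsilon^{2})$ | $O(d/\epsilon^{2})$ |

Thus an arbitrary convex set needs hardly more entries per database than a rectangle. Noise raises the exponent of $1/\epsilon$ from $1$ to $4/3$, rather than to the usual $2$.

For $d\ge2$, the number of databases needed for all convex sets must depend on $P$, since this class is not PAC learnable even from merged data. For polytopes with $p$ facets, the same database sizes work with $\mathrm{poly}(d,p,1/\epsilon)$ databases, uniformly in $P$ (Theorem 4.7). So the exponent $4/3$ improves on the bounds of [4] even for rectangles and finite pools.

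We prove three further results.

- Every Boolean combination of $s$ convex sets can be learned under shifts from databases whose size is linear in $d$ and grows only as $\log^2 s$ (Corollary 4.6).
- Whenever shapes are measurable, an *orientation dimension* characterizes the database size that invariant learners need (Theorem 4.8). For shifts, the characterization covers all learners. This dimension is at most $10V$, and it can be finite when $V$ is infinite.
- Under an affine Lie group with finitely many components, all convex sets are learnable from databases of bounded size if and only if every one-parameter subgroup moves points along straight lines (Theorem 4.9).

Section 2 contains the geometric argument and the lower bounds. Section 3 collects standard tools. Section 4 develops the general theory and completes the proofs. Sections 5 and 6 discuss earlier work and open questions.

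## 2. LEARNING CONVEX SETS FROM SHIFTED DATA SETS

Let $\mathbb K_d$ be the class of nonempty closed convex subsets of $\mathbb R^d$, and let $\mathcal F$ consist of the shifts $x\mapsto x+v$. The shape of $(x_1,\dots,x_m)$ is given by the differences $x_1-x_m,\dots,x_{m-1}-x_m$.

**Theorem 2.1.** *For $\mathbb K_d$ under shifts,*
$$c_{\rm det}(\epsilon)=O\Big(\frac d\epsilon\log^2\frac1\epsilon\Big),\qquad c_{\rm agn}(\epsilon)=O\Big(\frac d{\epsilon^{4/3}}\log^{4/3}\frac1\epsilon\Big),\qquad c_{\rm unl}(\epsilon)=O\Big(\frac d{\epsilon^2}\Big).$$
*Already for axis-aligned rectangles, the three constants are $\Omega(d/\epsilon)$, $\Omega(d/\epsilon^{4/3})$ and $\Omega(d/\epsilon^2)$, respectively.*

A *rule* maps a sequence $S$ of examples and a query $x$ to a label. It is *invariant* if its output is unchanged when one $f\in\mathcal F$ is applied to $x$ and to all the points of $S$. Its error is averaged over $S$ and the query.

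Lemma 3.5 will show that the meta-algorithm does as well, in the limit, as every invariant rule that reads $m-1$ examples. This includes rules designed with full knowledge of $P$. For the upper bounds it is therefore enough to show that good invariant rules exist.

### 2.1 A Shift That Changes Many Labels Can Be Detected

For a closed convex set $K$, fix a Borel map $u:\mathbb R^d\to\mathbb R^d$ with these properties:

- (U1) $u(x)=0$ for $x\in K$;
- (U2) $\langle u(y)-u(x),\,y-x\rangle\ge0$ for all $x,y$;
- (U3) $\langle u(x),\,y-x\rangle<0$ whenever $x\notin K$ and $y\in K$.

If $K$ is the zero set of a convex function $F\ge0$, any Borel choice of subgradients of $F$ that vanishes on $K$ will do. Both (U2) and (U3) follow from $F(y)\ge F(x)+\langle u(x),y-x\rangle$. In general we take the gradient of $F=\frac12\mathrm{dist}(\cdot,K)^2$. For a polytope $\{\ell_1\le0,\dots,\ell_p\le0\}$ we take $F=\max(0,\ell_1,\dots,\ell_p)$, and let $u(x)$ be the gradient of the first entry attaining the maximum.

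We treat several sets $K_1,\dots,K_s$, with maps $u_1,\dots,u_s$, at once. A *tagged point* is a pair $(x,i)\in\mathbb R^d\times[s]$. Its label is $1$ if $x\in K_i$, and shifts act on $x$ only. For Theorem 2.1 the case $s=1$ suffices. Put
$$U_v=\{(x,i):\langle u_i(x),v\rangle\ge0\},\qquad v\in\mathbb R^d.$$
The defining expression is linear in $v$. So these sets form a class of VC-dimension at most $d$, however complicated the $K_i$ are (Fact 3.1). For two equally long tuples of tagged points, define the integer-valued pseudometric
$$\Delta(\bar x,\bar z)=\max_v\Big|\,\#\{j:x_j\in U_v\}-\#\{j:z_j\in U_v\}\Big|.$$

**Lemma 2.2.** *For every tuple $\bar x$ and shift $v$, the label vectors of $\bar x$ and $\bar x+v$ differ in at most $2\Delta(\bar x,\bar x+v)$ places.*

PROOF. By (U2), $\langle u_i(x+v),v\rangle\ge\langle u_i(x),v\rangle$, so no point leaves $U_v$ when shifted by $v$. A point whose label changes from $0$ to $1$ starts outside $U_v$, by (U3), and ends inside it, by (U1). The number of such points is therefore at most the increase in the count of $U_v$, which is at most $\Delta(\bar x,\bar x+v)$. For changes from $1$ to $0$, apply the same argument to $\bar x+v$ and $-v$. □

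**Lemma 2.3.** *There is a constant $C$ with the following property. For all $K_1,\dots,K_s$, every distribution $\nu$ on tagged points and every $t\ge0$, some invariant rule reads $t$ unlabeled tagged points from $\nu$ and labels one more with error at most $C\sqrt{d/(t+1)}$.*

PROOF. Let $\bar x\sim\nu^{t+1}$ consist of the $t$ points and the query. By Fact 3.1, an independent copy $\bar z$ satisfies $\mathbb E\,\Delta(\bar x,\bar z)\le C_0\sqrt{d(t+1)}$. Fix a *reference tuple* $\bar z$ for which this bound holds in expectation over $\bar x$ alone.

Call a shift $w$ optimal if it minimizes $\Delta(\bar x+w,\bar z)$. Let $B\subseteq\{0,1\}^{t+1}$ be the set of label vectors of $\bar x+w$ for optimal $w$. The rule takes the coordinatewise majority of $B$, with ties resolved to $0$, and outputs the coordinate of the query. Shifting $\bar x$ does not change $B$, so the rule is invariant.

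For optimal $w$, the triangle inequality gives $\Delta(\bar x,\bar x+w)\le2\Delta(\bar x,\bar z)$. By Lemma 2.2, every vector in $B$ is wrong in at most $4\Delta(\bar x,\bar z)$ places. Where the majority is wrong, at least half of $B$ is wrong. So the majority is wrong in at most $8\Delta(\bar x,\bar z)$ places.

Permuting $\bar x$ permutes the majority vector in the same way. All coordinates are therefore wrong with the same probability, which is at most $8C_0\sqrt{d/(t+1)}$. □

This lemma gives the bound on $c_{\rm unl}$. In Section 4 it serves as a weak learner, from which the other two bounds are obtained by boosting.

### 2.2 Lower Bounds

One construction gives all three lower bounds.

**Lemma 2.4.** *Let $r\ge2$ be an integer and $0<\gamma\le\frac12$. There is a distribution $P$, labeled by a rectangle with each label flipped with probability $\frac12-\gamma$, such that the following holds. If*
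$$m\le\frac{d}{8/r^2+24\gamma^2/r},$$
*then for every learner and every $n$, some shifts force expected excess error at least $\gamma/(32r)$. If $D_0$ is unlabeled, the same conclusion holds for $m\le dr^2/8$.*

PROOF. Write $\mathrm{aff}(Q,Q')=\sum_y\sqrt{Q(y)Q'(y)}$ for the Hellinger affinity. On $\mathbb Z$, let
$$q(y)=\frac{\max(r-|y|,0)^2}{Z},\qquad Z=\frac{r(2r^2+1)}3\in\Big[\frac{2r^3}3,\,r^3\Big].$$
Then $\frac1{4r}\le q(1)\le q(0)\le\frac3{2r}$. The affinity between $q$ and its shift by one is $1-r/Z\ge1-\frac3{2r^2}$.

Let $R=2dr^2$, $I=\{-R-r,\dots,-r-1\}$ and $K=[-R-r,0]^d$. To draw a point, choose a *type* $j\in[d]$ uniformly. Then draw coordinate $j$ from $q$, and the other coordinates independently and uniformly from $I$. The point lies in $K$ exactly when coordinate $j$ is at most $0$. Label it by $K$, with the stated noise.

Leave $D_1,\dots,D_n$ unshifted, and shift $D_0$ by a uniformly random $v\in\{0,1\}^d$. Write $P_v$ for the shifted distribution. The other databases are independent of $v$ and $D_0$.

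Suppose that $v$ and $v'$ differ only in coordinate $j$. Conditional on a type other than $j$, the affinity of $P_v$ and $P_{v'}$ is $1-1/R$. Conditional on type $j$, the label distributions differ at just one value of coordinate $j$, where their affinity is $\sqrt{1-4\gamma^2}\ge1-4\gamma^2$. The affinity for this type is thus at least $1-\frac3{2r^2}-\frac{6\gamma^2}r$. By joint concavity,
$$\mathrm{aff}(P_v,P_{v'})\ge1-\alpha,\qquad \alpha=\frac1d\Big(\frac2{r^2}+\frac{6\gamma^2}r\Big).$$
Without labels, the term in $\gamma$ is absent. In both cases $m\alpha\le\frac14$, and Le Cam's inequality [20] gives
$$\sum\min(P_v^m,P_{v'}^m)\ge\tfrac12(1-\alpha)^{2m}\ge\tfrac14.$$
So every guess of $v_j$ from the databases is wrong with probability at least $\frac18$.

Let $S_j$ be the set of points $z$ with $z_j=1$ and all other coordinates in $I\cap(I+1)$. These sets are disjoint, and $|S_j|=(R-1)^{d-1}\ge R^{d-1}/2$. Under every $P_v$, each $z\in S_j$ has mass at least $1/(4rdR^{d-1})$, and its optimal label is $v_j$. The prediction at $z$ is a guess of $v_j$, and a wrong guess costs $2\gamma$ times the mass of $z$. The rectangle $K+v$ is optimal at every point, so the average excess error is at least
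$$2\gamma\cdot d\cdot\frac1{8rd}\cdot\frac18=\frac\gamma{32r}.\qquad\square$$

The lemma has three special cases.

- With $\gamma=\frac12$ there is no noise, and the error is at least $1/(64r)$ for $m\le dr/10$.
- With $\gamma=1/(2\sqrt r)$, the excess error is at least $1/(64r^{3/2})$ for $m\le dr^2/14$.
- With $\gamma=\frac12$ and $D_0$ unlabeled, the error is at least $1/(64r)$ for $m\le dr^2/8$.

In each case, take the largest $r$ for which the stated error exceeds $\epsilon$. This proves the lower bounds of Theorem 2.1.

## 3. BACKGROUND

### 3.1 Standard Tools

**Fact 3.1** (see [7]). *If $\varphi$ ranges over a $k$-dimensional space of real functions, the sets $\{\varphi\ge0\}$ have VC-dimension at most $k$. For a class of VC-dimension at most $V$, where $V\ge1$, the expected largest difference between true and empirical probabilities on $t$ independent points is $O(\sqrt{V/t})$. Such a class induces at most $(et/V)^V$ labelings of $t\ge V$ points.*

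**Fact 3.2** (Stone [19]). *On every Euclidean space there is a classification method whose expected error converges to the Bayes error for every distribution.*

**Fact 3.3** (Renegar [16]; Goldberg and Jerrum [10]). *Consider a formula $\exists w\in\mathbb R^d\,\forall v\in\mathbb R^d\,\Phi$ with $a$ free real variables, where $\Phi$ is a Boolean combination of sign conditions on $S$ quadratic polynomials. It is equivalent to a quantifier-free formula in which the number of polynomials and their degrees are at most $(2S)^{O(ad^2)}$. A class with $a$ real parameters, defined by a quantifier-free formula in $S'$ polynomials of degree at most $E$, has VC-dimension at most $2a\log_2(8eES')$.*

We write $H$ for entropy in bits and $H_2$ for the binary entropy function. The next fact follows from $H_2(y)\ge2\min(y,1-y)$ and Fano's inequality.

**Fact 3.4.** *If $\delta$ is the least error with which a bit $b$ can be predicted from $W$, then $2\delta\le H(b\mid W)\le H_2(\delta)$.*

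### 3.2 Shapes and Invariant Rules

We say that $\mathcal F$ has *measurable shapes* if for every $t$ there is a Borel map $\sigma$ from $\mathcal X^t$ to a Euclidean space whose nonempty fibers are the $\mathcal F$-orbits. This holds for countable domains and for finite groups. It also holds for semialgebraic groups of affine maps, because a semialgebraic equivalence relation has a semialgebraic choice of representatives [8, Ch. 6].

Rules are required to be universally measurable. Those of Lemma 2.3 qualify, being Boolean combinations of projections of Borel sets. By Lusin's separation theorem, an invariant rule agrees almost surely with a Borel function of the shape and the labels. Likewise, the shape of a subtuple is a Borel function of the shape of the tuple.

**Lemma 3.5.** *Suppose that $\mathcal F$ has measurable shapes. For every $P$, the limiting error of the meta-algorithm is at most the error of any invariant rule that reads $m-1$ examples. The same holds for its unlabeled version and rules that read no labels.*

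PROOF. Encodings change neither shapes nor labels. So the $n$ training examples and the test example formed by the meta-algorithm are independent and identically distributed, with a law that does not depend on $f_0,\dots,f_n$. By Fact 3.2, the error converges to the least error of any function of the features. An invariant rule is such a function. □

## 4. BOUNDS FOR GENERAL CLASSES AND GROUPS

The growth function of $[h]$ counts the labelings of a tuple that are possible given its shape. We measure instead how uncertain the labeling actually is when the tuple is an independent sample.

**Definition 4.1.** *Suppose that $\mathcal F$ has measurable shapes. Let*
$$\Gamma(t)=\sup_{h\in\mathbb H}\ \sup_\mu\ H\big(h(x_1),\dots,h(x_t)\ \big|\ \sigma(x_1,\dots,x_t)\big),$$
*where $x_1,\dots,x_t$ are drawn independently from $\mu$. The orientation dimension is*
$$\mathrm{odim}=\sup\{t\ge0:\Gamma(t)\ge t/2\}.$$

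If every $[h]$ has VC-dimension at most $V\ge1$, then $\Gamma(t)\le V\log_2(et/V)<t/2$ for $t\ge10V$. Hence $\mathrm{odim}\le10V$.

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Number of other databases, and entries per database |
| $\mu$ | Marginal of $P$ on $\mathcal X$ |
| $\sigma$ | Shape of a tuple |
| $s$ | Number of classifiers in a Boolean combination |
| $t$ | Number of examples read by a weak rule |
| $L$ | Length of a list of candidate rules |

*Table 1: Symbols used in Section 4.*

### 4.1 From Weak Rules to Strong Rules

Let $h_1,\dots,h_s$ be classifiers, and give a tagged point $(x,i)$ the label $h_i(x)$.

**Definition 4.2.** *For $t\ge1$, the tuple $(h_1,\dots,h_s)$ is $t$-orientable if, for every distribution on $\mathcal X\times[s]$, some invariant rule reads $t$ labeled tagged points and labels one more with error at most $\frac14$.*

The rule may depend on the distribution, and this is what prevents ordinary boosting. Reweighting a database requires the positions of its points before encoding, and these are unknown. We therefore choose the reweightings once, for the population. We then try every way in which samples from them could be hidden in the database.

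For the rest of this subsection, $h$ is a Boolean function of a $t$-orientable tuple $(h_1,\dots,h_s)$, and
$$\Lambda=t\ln^2(2s/\epsilon).$$

**Lemma 4.3.** *For every $\mu$ there is a list of $L$ invariant rules, all reading the same $M$ unlabeled points, with $M=O(\Lambda/\epsilon)$ and $\ln L=O(\Lambda)$, such that the classifiers $c_1,\dots,c_L$ they produce satisfy*
$$\mathbb E\min_l\mu(c_l\ne h)\le3\epsilon.$$

PROOF. *Step 1: a mixture that is good almost everywhere.* Let $\mathcal N$ be the set of functions $\omega:\mathcal X\times[s]\to[0,\infty)$ with
$$\sum_i\int\omega(x,i)\,d\mu(x)=1,\qquad \sum_i\omega(x,i)\le1/\epsilon.$$
It is nonempty, convex and weakly compact in $L^2(\mu;\mathbb R^s)$. Each $\omega$ is the density of a distribution $\nu_\omega$ on tagged points. Let $A_\omega$ be the rule that Definition 4.2 provides for it. Let $\rho_\omega(x,i)$ be the probability that $A_\omega$, trained on a sample from $\nu_\omega$, errs at $(x,i)$. Then $\langle\omega,\rho_\omega\rangle\le\frac14$.

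By Sion's theorem [18], the minimax equality holds for a separately continuous bilinear payoff on two convex sets, one of which is compact. Apply it to $\mathcal N$ and the convex hull of the $\rho_\omega$. We obtain a finite convex combination $\rho$ of the $\rho_\omega$ with $\langle\omega,\rho\rangle<\frac13$ for all $\omega\in\mathcal N$.

The set $X_0=\{x:\max_i\rho(x,i)\ge\frac13\}$ has $\mu(X_0)<\epsilon$. Otherwise, conditioning $\mu$ on $X_0$ and giving each point its worst tag would define an $\omega\in\mathcal N$ with $\langle\omega,\rho\rangle\ge\frac13$.

*Step 2: a majority vote.* Let $T=\lceil18\ln(s/\epsilon)\rceil$. Draw $\omega_1,\dots,\omega_T$ independently from the mixture, and train each $A_{\omega_a}$ on its own sample from $\nu_{\omega_a}$. For $x\notin X_0$ and each $i$, Hoeffding's inequality shows that the majority vote errs at $(x,i)$ with probability at most $e^{-T/18}\le\epsilon/s$. Feed the $s$ votes into the Boolean function that defines $h$. The resulting classifier $c^*$ has $\mathbb E\,\mu(c^*\ne h)\le2\epsilon$.

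*Step 3: finding the samples.* The $T$ samples can be drawn one after another, by rejection, from a stream of independent points from $\mu$. While sampling from $\nu_\omega$, accept the next point $x$ with tag $i$ with probability $\epsilon\,\omega(x,i)$. Given the past, each point is accepted with probability exactly $\epsilon$, and an accepted pair has law $\nu_\omega$.

Let $M=\lceil8tT/\epsilon\rceil$. By the Chernoff bound, the first $M$ points yield the required $tT$ acceptances except with probability $e^{-M\epsilon/8}\le\epsilon$.

The list has one member for each choice of $tT$ of the $M$ positions, together with a tag and a label for each chosen position. That member splits the chosen points, in order, into $T$ samples, and forms the vote of Step 2. It reads no true labels, and it is invariant because the $A_{\omega_a}$ are. The number of members is
$$L=\binom M{tT}(2s)^{tT}\le(50s/\epsilon)^{tT}.$$
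Except with probability $\epsilon$, one of them produces $c^*$. This gives the bound $3\epsilon$ on average over $\omega_1,\dots,\omega_T$. Fix a choice for which it holds. □

The labels are used only to select from the list. A standard exponential-moment argument covers every case we need. Below, $PY$ is the expectation of $Y$ under $P$, and $\hat PY$ is its mean on $N$ independent examples.

**Lemma 4.4.** *Let $Y_1,\dots,Y_L$ map examples to $\{-1,0,1\}$, and let $0<\lambda\le\frac12$. If $\hat l$ is the first minimizer of $\hat P(Y_l+\lambda|Y_l|)$, then*
$$\mathbb E\,PY_{\hat l}\le\min_lP(Y_l+\lambda|Y_l|)+\frac{\ln L}{\lambda N}.$$

PROOF. For $z\ge-\frac12$ we have $e^{z-z^2}\le1+z$. Taking $z=-\lambda Y_l$ gives
$$P\exp(-\lambda Y_l-\lambda^2|Y_l|)\le1-\lambda PY_l\le\exp(-\lambda PY_l).$$
So $G_l=PY_l-\hat P(Y_l+\lambda|Y_l|)$ satisfies $\mathbb Ee^{\lambda NG_l}\le1$. By Jensen's inequality, $\mathbb E\max_lG_l\le\ln L/(\lambda N)$. For each fixed $l$,
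$$PY_{\hat l}\le\max_{l'}G_{l'}+\hat P(Y_l+\lambda|Y_l|).$$
Now take expectations. □

**Theorem 4.5.** *Let $h$ and $\Lambda$ be as above, and let $P$ have marginal $\mu$.*

1. *If $Er^P(h)=0$, some invariant rule reads $O(\Lambda/\epsilon)$ examples and has error at most $6\epsilon$.*
2. *Let $2\epsilon\le\beta\le1$. Suppose that an invariant rule reads $t_0$ unlabeled points and disagrees with $h$ with probability at most $\beta$. Then some invariant rule reads $t_0+O(\beta\Lambda/\epsilon^2)$ examples and has error at most $Er^P(h)+7\epsilon$.*

PROOF. Build the list of Lemma 4.3 on $M$ points, and select from it using $N$ further examples. The selection will depend only on labels and on outputs of invariant rules, so the combined rule is invariant.

For part 1, let $Y_l$ indicate an error of $c_l$. Take $\lambda=\frac12$ and $N=\lceil2\ln L/\epsilon\rceil$. By Lemma 4.4, the error is at most $\frac32\cdot3\epsilon+\epsilon$.

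For part 2, let $c_0$ be the classifier that the given rule produces on $t_0$ separate points. Put
$$Y_l(x,b)=1[c_l(x)\ne b]-1[c_0(x)\ne b],$$
so that $|Y_l|=1[c_l\ne c_0]$. Take $\lambda=\epsilon/\beta$ and $N=\lceil\beta\ln L/\epsilon^2\rceil$. Condition on $c_0,\dots,c_L$, apply Lemma 4.4, and add $Er^P(c_0)$ to both sides. The selected classifier has expected error at most
$$\min_l\big(Er^P(c_l)+\lambda\,\mu(c_l\ne c_0)\big)+\epsilon\ \le\ Er^P(h)+(1+\lambda)\min_l\mu(c_l\ne h)+\lambda\,\mu(c_0\ne h)+\epsilon.$$
The expectation of the right side is at most $Er^P(h)+\frac92\epsilon+\epsilon+\epsilon$. Finally, $M=O(\beta\Lambda/\epsilon^2)$ because $\beta\ge2\epsilon$. □

### 4.2 Main Results

We first complete the analysis of convex sets.

PROOF OF THE UPPER BOUNDS IN THEOREM 2.1. Fix $P$. Choose $h\in\mathbb K_d$ with error within $\epsilon$ of the infimum, or with error zero in the noise-free case. By Lemma 3.5, it suffices to give invariant rules with error $Er^P(h)+O(\epsilon)$ and then rescale $\epsilon$.

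For $c_{\rm unl}$, use Lemma 2.3 with $O(d/\epsilon^2)$ points.

Lemma 2.3 also shows that $h$ is $t$-orientable with $t=O(d)$. Part 1 of Theorem 4.5 then gives the bound on $c_{\rm det}$.

For $c_{\rm agn}$, put $\ell=\ln(2/\epsilon)$ and $\beta=(\epsilon/\ell)^{2/3}$. Since $\epsilon\le10^{-3}$, we have $\beta\ge2\epsilon$. Lemma 2.3 supplies the rule required by part 2, with $t_0=O(d/\beta^2)$. The number of examples read is
$$O\Big(\frac d{\beta^2}+\frac{\beta d\ell^2}{\epsilon^2}\Big)=O\big(d\,\epsilon^{-4/3}\ell^{4/3}\big).\qquad\square$$

The last display explains the exponent $4/3$. The positions of the points settle all but a fraction $\beta$ of the predictions, and label noise matters only on that fraction.

**Corollary 4.6.** *For the class of all Boolean functions of $s$ closed convex sets in $\mathbb R^d$, under shifts,*
$$c_{\rm det}(\epsilon)=O\Big(\frac d\epsilon\log^2\frac s\epsilon\Big),\qquad c_{\rm agn}(\epsilon)=O\Big(\frac d{\epsilon^2}\log^2\frac s\epsilon\Big).$$

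PROOF. By Lemma 2.3, every tuple of closed convex sets is $O(d)$-orientable, whatever its length. Apply Theorem 4.5 and Lemma 3.5. In part 2, use a constant rule and $\beta=1$. □

For polytopes, the pool need not be unlimited.

**Theorem 4.7.** *Let $\mathbb H$ consist of the intersections of at most $p$ closed halfspaces of $\mathbb R^d$, under shifts. In each of the three settings of Theorem 2.1, there is a database size $m$ obeying the stated upper bound, independent of $p$, for which a learner has expected excess error at most $\epsilon$ as soon as $n\ge\mathrm{poly}(d,p,1/\epsilon)$. This holds uniformly over the distributions of that setting and over all shifts.*

PROOF. Use the piecewise constant map $u$ of Section 2.1. Given $d$ and $\epsilon$, the rule constructed in the proof of Theorem 2.1 is determined by the coefficients of $\ell_1,\dots,\ell_p$ and by at most $T+1$ reference tuples. These are $\mathrm{poly}(d,p,m)$ real parameters. Let $\mathcal R$ be the class of invariant rules obtained by letting them vary freely.

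The output of such a rule is a fixed Boolean function of the input labels and of $2^{\mathrm{poly}(m)}$ statements. Each statement concerns a subtuple $\bar y$ of the input, a reference tuple $\bar z$, a label vector $\bar b$ and an integer $a\le m$. It says:

> There is a $w$ such that $\bar y+w$ has label vector $\bar b$ and, for all $v$, the numbers of points of $\bar y+w$ and of $\bar z$ in $U_v$ differ by at most $a$.

This has the form required by Fact 3.3, with $\mathrm{poly}(p,m)$ quadratic polynomials. So $\mathcal R$ has VC-dimension $V'=\mathrm{poly}(d,p,m)$.

The learner picks a rule in $\mathcal R$ that makes the fewest mistakes in predicting the last label of each of $D_1,\dots,D_n$ from the rest of that database. By invariance, these mistakes do not depend on the shifts. By Fact 3.1, the chosen rule has expected error within $O(\sqrt{V'/n})$ of the best rule in $\mathcal R$. Rescale $\epsilon$. □

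We now turn to arbitrary classes.

**Theorem 4.8.** *Suppose that $\mathcal F$ has measurable shapes, and let $\mathbb H$ be arbitrary.*

1. *If $\mathrm{odim}$ is finite, the meta-algorithm, which is invariant, shows that*
$$c_{\rm det}(\epsilon)=O\Big(\frac{\mathrm{odim}+1}\epsilon\log^2\frac1\epsilon\Big),\qquad c_{\rm agn}(\epsilon)=O\Big(\frac{\mathrm{odim}+1}{\epsilon^2}\log^2\frac1\epsilon\Big).$$
2. *If $1\le m\le\mathrm{odim}/4$, there is a noise-free $P$ on which every invariant learner has limiting error greater than $1/20$. If $\mathcal F$ is the group of shifts of $\mathbb R^d$, this holds for every learner.*

PROOF. Fix $h$ and $\mu$, write $b_j=h(x_j)$, and put
$$\eta_j=H\big(b_{j+1}\mid\sigma(x_1,\dots,x_{j+1}),\,b_1,\dots,b_j\big).$$
The points are exchangeable, and conditioning does not increase entropy. So $1\ge\eta_0\ge\eta_1\ge\cdots$, and the chain rule gives
$$t\,\eta_{t-1}\ \le\ H\big(b_1,\dots,b_t\mid\sigma(x_1,\dots,x_t)\big)\ \le\ \eta_0+\dots+\eta_{t-1}.$$
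For the left inequality, condition each term of the chain rule on all the other labels. For the right one, drop the later points from the shape.

For part 1, take $t=\mathrm{odim}+1$. Then $\eta_{t-1}<\frac12$ for every $h$ and $\mu$. By Fact 3.4, every $h\in\mathbb H$ is $t$-orientable. Apply Theorem 4.5 with $s=1$ and $\beta=1$, and then Lemma 3.5.

For part 2, choose $t\ge4m$ with $\Gamma(t)\ge t/2$. Choose $h$ and $\mu$ for which the conditional entropy is at least $0.49t$. Then
$$0.49t\le m+(t-m)\eta_m\le\tfrac t4+\tfrac{3t}4\eta_m,$$
so $\eta_m\ge0.32>H_2(1/20)$. By Fact 3.4, the best prediction from the shape and the $m$ labels has error greater than $1/20$. The other databases are independent of $D_0$ and the query, so the same bound applies to every invariant learner.

For shifts, let $f_0$ be the shift by a uniformly random $v\in[-R,R]^d$, and let $x$ be the query before encoding. Beyond the shape and the labels, $D_0$ and the query reveal only $x+v$. As $R\to\infty$, replacing $x+v$ by $v$ changes its joint law with the unencoded data by $o(1)$ in total variation. Since $v$ is independent of those data, no learner improves on the best invariant rule by more than $o(1)$. □

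The source of an unlimited pool's power is therefore visible in one parameter, and no analogue of the index in [4] is needed. Our last theorem determines how far the results on convex sets extend beyond shifts.

**Theorem 4.9.** *Let $\mathbb H=\mathbb K_d$, and let $\mathcal F$ be a Lie group of affine maps of $\mathbb R^d$, of dimension $k\ge1$ and with $\kappa<\infty$ components.*

1. *Suppose that every orbit of every one-parameter subgroup lies in a line. Then $\mathcal F$ has measurable shapes and $\mathrm{odim}=O(k+\log\kappa)$. If $\mathcal F$ is connected, the upper bounds of Theorem 2.1 and Corollary 4.6 hold with $k$ in place of $d$.*
2. *Otherwise, for every $m$ and $\delta>0$ there is a noise-free $P$ on which every learner has limiting error at least $\frac12-\delta$.*

PROOF. Represent affine maps by $(d+1)\times(d+1)$ matrices acting on vectors $(x,1)$. Let $\mathfrak g$ be the Lie algebra of $\mathcal F$, and let $\mathcal F_0$ be its identity component. For $\xi\in\mathfrak g$, write $\xi(x)\in\mathbb R^d$ for its velocity field at $x$.

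*Part 1.* Straightness says that $\xi y$ and $\xi^2y$ are linearly dependent for all $y=(x,1)$. By homogeneity and continuity, this holds for all $y\in\mathbb R^{d+1}$. So every nonzero vector in the image of $\xi$ is an eigenvector, and $\xi^2=\theta\xi$ for a real number $\theta=\theta(\xi)$. Put $\theta(0)=0$.

It follows that $\xi\zeta+\zeta\xi=(\xi+\zeta)^2-\xi^2-\zeta^2$ lies in $\mathfrak g$ for all $\xi,\zeta\in\mathfrak g$. So does $\xi\zeta-\zeta\xi$, and hence $\mathfrak g$ is closed under multiplication. The invertible elements of $I+\mathfrak g$ therefore form a Lie group with Lie algebra $\mathfrak g$, and $\mathcal F_0$ is its identity component. In particular $\mathcal F_0$ and $\mathcal F$ are semialgebraic, and they have measurable shapes.

Let $g=I+\xi\in\mathcal F_0$. Its eigenvalues are $1$ and $1+\theta$. Throughout the connected group $\mathcal F_0$ they are real and nonzero, so they are positive. Thus
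$$gx=x+\xi(x),\qquad \xi(gx)=(1+\theta)\,\xi(x),\qquad 1+\theta>0.$$
Define $U_\xi=\{(x,i):\langle u_i(x),\xi(x)\rangle\ge0\}$ for $\xi\in\mathfrak g$. These sets have VC-dimension at most $k$. By (U2),
$$\langle u_i(gx),\xi(gx)\rangle=(1+\theta)\langle u_i(gx),gx-x\rangle\ge(1+\theta)\langle u_i(x),\xi(x)\rangle.$$
So no point leaves $U_\xi$ under $g$. By (U1) and (U3), a point whose label changes from $0$ to $1$ enters $U_\xi$.

These are the only properties of the sets $U_v$ that Lemmas 2.2 and 2.3 use. Both lemmas therefore hold for $\mathcal F_0$ with $k$ in place of $d$, and so do the upper bounds derived from them.

In particular, once $t$ exceeds a suitable multiple of $k$, each of $t$ labels can be predicted from the $\mathcal F_0$-shape with error at most $1/30$. Their joint entropy given that shape is then at most $tH_2(1/30)<t/4$. An $\mathcal F$-orbit is a union of at most $\kappa$ orbits of $\mathcal F_0$, so $\Gamma(t)\le t/4+\log_2\kappa$. Hence $\mathrm{odim}=O(k+\log\kappa)$.

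*Part 2.* Some orbit $\exp(\tau\xi)y$ has linearly independent velocity and acceleration at $\tau=0$. A suitable linear projection to the plane takes a short arc of it bijectively to the graph of a strictly convex function. So every labeling of finitely many points of this arc is realized by a member of $\mathbb K_d$.

Fix a large integer $Q$. Take $g=\exp(\tau\xi)$ with $\tau>0$ so small that the points $g^iy$, $0\le i<Q^2$, lie on the arc. For $\chi:\mathbb Z_Q\to\{0,1\}$, let $P_\chi$ choose $i$ uniformly and output $(g^iy,\chi(i))$. This distribution is noise-free.

Leave the other databases unchanged, and encode $D_0$ by $g^a$, with $a$ uniform in $\{0,\dots,Q-1\}$. Then $D_0$ and the query consist of points $g^{z_j}y$ with labels $\chi(z_j-a)$, for $j=0,\dots,m$. At a cost of $(m+1)/Q$ in total variation, we may take the $z_j$ to be independent, uniform on $\{0,\dots,Q^2-1\}$, and independent of $a$.

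Let $\chi$ be uniformly random, and let $a'$ be an independent copy of $a$. Any two of the $2m+2$ residues $z_j-a$ and $z_j-a'$ coincide with probability $1/Q$. When they are all distinct, the label vectors for $a$ and $a'$ agree with probability $2^{-m-1}$. Hence the law of the label vector, given $\chi$ and the $z_j$, has expected squared $\ell_2$-distance $O(m^2/Q)$ from the uniform law.

Fix a $\chi$ for which this bound holds on average over the $z_j$. As $Q\to\infty$, the labels approach fair coins independent of the points, in total variation. For large $Q$, every learner therefore errs with probability at least $\frac12-\delta$, whatever $n$ is. □

For example, part 1 covers shifts combined with a common positive change of scale and an arbitrary reordering of the attributes. For $d\ge2$ it gives $\mathrm{odim}=O(d\log d)$. Rotations fall under part 2, and so do independent changes of unit in two attributes.

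## 5. RELATED WORK

The closest work is [4] and its continuation by Ben-David and Schuller [5], both of which build on Baxter [3]. They bound the number of entries per database by a generalized VC-dimension. That dimension is never smaller than the VC-dimension of a class $[h]$, so the example of Naszódi and Taschuk [15] makes it infinite for convex sets.

Aliakbarpour et al. [1] characterize multitask learning by such a dimension when the tasks may have unrelated marginals. They, and Alon et al. [2], also show that very small training tasks can suffice to select a good hypothesis class. The new task must then supply enough examples to learn within that class. Here the target database is as small as the others, and the class $[h]$ need not be PAC learnable. Our bounds depend on the marginals being transforms of one another.

Using a task's unlabeled sample as part of the feature vector goes back to Blanchard, Lee and Scott [6], who prove consistency as the samples grow. Our question is how small the samples may remain. Domain adaptation under location-scale or linear changes has been studied by Zhang et al. [22] and Flamary et al. [9], under identifiability, tail or smoothness assumptions. Recovering a distribution up to a shift from differences within small samples is classical [13]. Our analysis does not require the distribution to be identifiable.

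Several ingredients are borrowed. The rule of Lemma 2.3 is a minimum-distance estimate in the style of Yatracos [21], and Lemma 2.4 follows Assouad's method [20]. Boosting is due to Schapire [17]. The minimax step of Lemma 4.3 follows Nisan's proof of the hard-core lemma [12]. Describing a majority vote by a few sample points is the method of Moran and Yehudayoff [14]. Trying all labelings of a sample and then validating appears in Hopkins et al. [11].

To our knowledge, the crossing bound of Lemma 2.2, boosting under an unknown encoding, and the resulting rates and characterizations are new.

## 6. CONCLUSIONS

In a large pool, the cost of an unknown encoding is governed by how uncertain the labels of a random sample remain once its shape is known. This can be small even when the re-encodings of a hypothesis have infinite VC-dimension. For convex sets under shifts, it gives the same database size as for rectangles, up to logarithmic factors. With noisy labels, that size grows as $\epsilon^{-4/3}$, again up to such factors.

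Three questions remain open. We do not know whether the logarithmic factors in Theorem 2.1 are needed. The learner of Theorem 4.7 uses polynomially many databases, but we have not shown that it runs in polynomial time. Finally, for general groups, the converse in Theorem 4.8 is proved only for invariant learners.
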